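\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\medskip\noindent\textbf{(#1)}\ }
\newcommand{\T}{^{\mathsf T}}

\title{The Best Concavity Exponent of Multinomial Likelihood Functions
for Rectangles and Partial Sum Rectangles,\\
and a Two-Thirds Threshold for M-Convex Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ be the likelihood of an event for a multinomial sample of size $n$, and
let $d\geq1$ be the largest order to which $L$ vanishes at a vertex of the
simplex. Under arbitrary interval constraints on either the frequencies or their
partial sums, we show that $L^{1/d}$ is concave on the simplex and that no higher
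power is. The same holds for every M-convex event with $d<2n/3$. For every
integer $d$ with $2n/3\leq d\leq n$, we construct an M-convex event on seven
categories whose best exponent is only $1/n$.
\end{abstract}

\section{Introduction}

Log-concavity is the weakest member of a scale of properties. If a non-negative
function $L$ has a concave power $L^\gamma$ with $\gamma>0$, then its smaller
positive powers and its logarithm are concave too. \citet{LLM} proved that the
multinomial likelihood is log-concave under interval censoring of the frequencies
or of their partial sums. They showed that the observed events are M-convex and
applied the theory of Lorentzian polynomials of \citet{BH}. For a sample of size
$n$, that theory gives the exponent $\gamma=1/n$, however mild the censoring may
be. In this note we determine how far up the scale the result can be moved. The
behavior of the likelihood at the vertices of the simplex imposes a limit
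$\gamma\leq1/d$, where the integer $d\leq n$ can be read off the constraints. We
prove that both kinds of interval censoring always attain this limit. We also
find exactly when M-convexity alone guarantees this. It does for $d<2n/3$,
whereas for every larger $d$ a quota sampling example shows that nothing beyond
$1/n$ is true in general.

\section{Preliminaries and notation}

For $v\in\mathbb R^m$ write $\sigma(v)=v_1+\cdots+v_m$, and let $e_1,\ldots,e_m$
be the unit vectors. The sample space and the parameter space are
\[
\Omega_{m,n}=\{x\in\mathbb Z_{\geq0}^m:\sigma(x)=n\},\qquad
\Delta_m=\{p\in\mathbb R_{\geq0}^m:\sigma(p)=1\}.
\]
An \emph{event of order $n$} is a non-empty set $C\subseteq\Omega_{m,n}$. Its
likelihood is
\[
L(p)=L(p\mid C)=\sum_{x\in C}\binom nx p^x,
\]
where $\binom nx=n!/(x_1!\cdots x_m!)$ and $p^x=\prod_jp_j^{x_j}$. We regard $L$
as a homogeneous polynomial on $\mathbb R^m$. The event is \emph{M-convex} if,
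whenever $x,y\in C$ and $x_k>y_k$, some index $j$ has $x_j<y_j$ and
$x-e_k+e_j\in C$.

Following \citet{LLM}, a \emph{rectangle} and a \emph{partial sum rectangle} are
events of the respective forms
\begin{align*}
R(l,u)&=\{x\in\Omega_{m,n}:l_j\leq x_j\leq u_j\text{ for }1\leq j\leq m\},\\
W(l,u)&=\{x\in\Omega_{m,n}:l_k\leq S_k(x)\leq u_k\text{ for }1\leq k<m\},
\end{align*}
where $S_k(x)=x_1+\cdots+x_k$ and the bounds are integers between $0$ and $n$.
For $W(l,u)$ we take $l$ and $u$ non-decreasing. This loses nothing, since the
bounds can be replaced by the extreme values of $S_k$ on the event. For $W(l,u)$
we also put $l_0=0$ and $u_m=n$.

Define the \emph{capacity} of category $j$ and the \emph{deficiency} of $C$ by
\[
r_j=r_j(C)=\max_{x\in C}x_j,\qquad d=n-\min_j r_j .
\]
Then $n-r_j$ is the order to which $L$ vanishes at the vertex $e_j$ of
$\Delta_m$. For a rectangle, $r_j=\min(u_j,\,n-\sum_{k\neq j}l_k)$. For a partial
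sum rectangle, $r_j=u_j-l_{j-1}$, the maximum being attained when $S_k=l_k$ for
$k<j$ and $S_k=u_k$ for $k\geq j$. For example, the event that each of four
frequencies is at least $2$ has $d=6$ for every $n\geq8$. The partial sum
rectangle with $m=4$, $n=5$, $l=(2,3,4)$ and $u=(3,4,5)$ considered by
\citet{LLM} has capacities $(3,2,2,1)$ and $d=4$.

We use three groups of known results.

(a) \emph{If $C$ is M-convex, then $\log L$ and $L^{1/n}$ are concave on the
positive orthant} \citep[Theorems 2.30 and 3.10, Proposition 2.33]{BH}. For
matroids see also \citet{ALOV}.

(b) \emph{Rectangles and partial sum rectangles are M-convex}
\citep[Theorems 3.1 and 3.2]{LLM}, \emph{and a Minkowski sum of M-convex sets is
M-convex} \citep[Theorem 4.23]{Murota}.

(c) Let $E_k$ be the $k$th elementary symmetric polynomial in at least $k\geq1$
variables. \emph{Then $E_k/E_{k-1}$ is concave on the positive orthant}
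\citep{ML}. By multiplying successive ratios, $E_k/E_1$ is log-concave there.

The exponent $1/n$ in (a) is the best we know of in the literature for general
rectangles, partial sum rectangles or M-convex events. It is also the exponent
recently obtained by \citet[Section 5]{Kov} for the probability that a sample from
a matroid has at least a given rank. The closest precedent for an improvement is
(c), which gives the exponent $1/(n-1)$ for the rectangle in which all
frequencies are at most $1$. There is an analogous question in convex geometry.
\citet{HY} showed that a common projection onto a subspace of codimension $k$ does
not in general improve the Brunn--Minkowski exponent to $1/k$.

At a point $p\geq0$ with $L(p)>0$, let $A=A(p\mid C)=-\nabla^2\log L(p)$ be the
observed information matrix. It is positive semidefinite by (a) and continuity.
Euler's identity gives
\begin{equation}\label{eq:euler}
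Ap=\nabla\log L,\qquad p\T Ap=n .
\end{equation}
Our positive results come from the following lower bound on the information, for
events whose capacities are all positive:
\begin{equation}\label{eq:info}
v\T Av\ \geq\ \frac{\sigma(v)^2}{\sigma(p)\sum_{j}p_j/r_j}
\qquad\text{for all }v\in\mathbb R^m .
\end{equation}
Theorem~\ref{thm:limits} gives the two obstructions to a larger exponent.
Theorem~\ref{thm:exact} establishes \eqref{eq:info}, and the exponent $1/d$, for
the three classes of events announced above. Its proof uses the relation between
the Hessian of a polynomial and the Hessians of its partial derivatives, as do
the inductive arguments of \citet{Opp}, \citet{ALOV} and \citet{BH}. Those
arguments average over all coordinates. We instead integrate along one coordinate
at a time, in order of capacity, using the classical comparison method for matrix
Riccati equations \citep[see][]{Reid}.

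\section{Proofs of the limits and of their attainment}

Throughout, $\gamma>0$, and concavity of $L^\gamma$ means concavity on
$\Delta_m$.

\begin{theorem}\label{thm:limits}
\textup{(i)} If an event has deficiency $d\geq1$ and $L^\gamma$ is concave, then
$\gamma\leq1/d$.

\textup{(ii)} For all integers $n\geq2$ and $d$ with $2n/3\leq d\leq n$, there is
an M-convex event $Q\subseteq\Omega_{7,n}$ of deficiency $d$ such that
$L(\cdot\mid Q)^\gamma$ is concave if and only if $\gamma\leq1/n$.
\end{theorem}

\begin{proof}
(i) Choose $j$ with $r_j=n-d$ and an interior point $q$ of $\Delta_m$. As
$\lambda\downarrow0$, the value $L((1-\lambda)e_j+\lambda q)$ is asymptotic to a
positive multiple of $\lambda^d$. Concavity requires its $\gamma$th power to be
at least $\lambda L(q)^\gamma$. Hence $\gamma d\leq1$.

(ii) Consider three quotas with $k_1=k_2=n-d$ and $k_3=2d-n$ places. These
numbers add up to $n$, and $k_3\geq n-d$ because $d\geq2n/3$. The categories are
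the seven non-empty sets $T\subseteq\{1,2,3\}$, and an observation in category
$T$ is eligible for the quotas in $T$. Let $Q$ be the event that the $n$
observations can be assigned to the $n$ places, one to each.

Then $Q=Q_1+Q_2+Q_3$, where $Q_a$ consists of all frequency vectors of total
$k_a$ supported on $\{T:a\in T\}$. Each $Q_a$ is M-convex, so $Q$ is M-convex.
Category $T$ has capacity $\sum_{a\in T}k_a$, so the deficiency is $d$.

Let $p$ put mass $1/3$ on each singleton, so that $L(p)>0$. Let
$v_T=(-1)^{|T|+1}$, so that $\sigma(v)=3-3+1=1$. We claim that
\begin{equation}\label{eq:flat}
L(p+\lambda v)=L(p)+O(\lambda^3).
\end{equation}
For $s=1,2$, the coefficient of $\lambda^s$ on the left is
\[
\binom ns\sum v_{T_1}\cdots v_{T_s}\,p_{T_{s+1}}\cdots p_{T_n},
\]
where the sum runs over the sequences $(T_1,\ldots,T_n)$ that fill the quotas.
In a non-zero term, $T_{s+1},\ldots,T_n$ are singletons. Fix them. They leave
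$s\leq2$ places open, so some quota $a$ has no open place. Adding $a$ to $T_1$,
or removing it if it is present, keeps $T_1$ non-empty and keeps the quotas
filled. It also reverses the sign of $v_{T_1}$. The terms therefore cancel in
pairs, which proves \eqref{eq:flat}.

By homogeneity, $L(p+\lambda(v-p))=(1-\lambda)^nL(p)+O(\lambda^3)$. The second
derivative of $L^\gamma$ at $p$ in the direction $v-p$ is thus
$n\gamma(n\gamma-1)L(p)^\gamma$. If $\gamma>1/n$, this is positive, and it remains
positive at nearby interior points of $\Delta_7$. Since $\sigma(v-p)=0$, the
function $L^\gamma$ is not concave. If $\gamma\leq1/n$, it is concave by result
(a) of Section 2.
\end{proof}

It takes more work to show when the limit in (i) is attained. We need three
notions.

\begin{mydef}
Let $C$ be an M-convex event with positive capacities.

(i) The \emph{contraction} of $C$ at $i$ is $C/i=\{x-e_i:x\in C,\ x_i\geq1\}$.

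(ii) Categories $i$ and $j$ are \emph{twins} if $C/i=C/j$.

(iii) For $J\subseteq\{1,\ldots,m\}$, the pair $(C,J)$ is \emph{good} if
\eqref{eq:info} holds at every $p\geq0$ with $\{j:p_j>0\}=J$ and $L(p)>0$.
\end{mydef}

A contraction is M-convex, because an exchange between two points with positive
$i$th coordinates leaves that coordinate positive. Also
$\partial_iL(p\mid C)=nL(p\mid C/i)$. In (iii) the vector $v$ ranges over all of
$\mathbb R^m$, including the coordinates outside $J$.

\begin{theorem}\label{thm:exact}
Let $C\subseteq\Omega_{m,n}$ be an event of deficiency $d\geq1$ which is
\textup{(a)} M-convex with $d<2n/3$, or \textup{(b)} a rectangle, or
\textup{(c)} a partial sum rectangle. Then $L^\gamma$ is concave if and only if
$\gamma\leq1/d$. If moreover $d<n$, then \eqref{eq:info} holds at every $p\geq0$
with $L(p)>0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:limits}(i), the first assertion needs only the concavity of
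$L^{1/d}$. This is known for $d=n$, so we assume that all capacities are
positive. We prove three lemmas. The first describes contractions. The second
reduces \eqref{eq:info} to points supported on categories of capacity one, and
the third verifies it at such points.

\begin{lemma}\label{lem:exchange}
Let $C$ be M-convex with positive capacities, let $i$ be a category, and let $K$
be the set of its twins, including $i$. Then \textup{(C1)--(C4)} below hold.
\end{lemma}

\step{C1} \emph{For each $x\in C$ there is $y\in C$ such that $y_i=r_i$,
$y_k\leq x_k$ for all $k\neq i$, and $x-e_k+e_i\in C$ whenever $y_k<x_k$.}

Among the points of $C$ with $y_i=r_i$, choose $y$ nearest to $x$ in $\ell_1$
distance. Suppose $y_k>x_k$ for some $k\neq i$. Then $y-e_k+e_j\in C$ for some
$j$ with $y_j<x_j$. Here $j\neq i$, so this point contradicts the choice of $y$.
Next, if $y_k<x_k$, then $x-e_k+e_j\in C$ for some $j$ with $x_j<y_j$, and only
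$j=i$ qualifies.

\step{C2} \emph{$r_iL(p)\leq\sigma(p)\,\partial_iL(p)$ for all $p\geq0$.}

Let $x\in C$. If $x-e_k+e_i\in C$, the coefficient of $p^x$ in $p_k\partial_iL$
is $\binom nx x_k$. With $y$ as in (C1), the sum of $x_k$ over these $k$ is at
least $x_i+\sum_{k\neq i}(x_k-y_k)=r_i$. So the inequality holds coefficient by
coefficient.

\step{C3} \emph{All members of $K$ have capacity $r_i$, and
$\sum_{k\in K}x_k\leq r_i$ on $C$. For $p\geq0$ we have
$(\sum_{k\in K}p_k)\,\partial_iL\leq r_iL$. Twins remain twins after a
contraction.}

An observation can be moved from a category to any of its twins without leaving
$C$. Moving all the observations in $K$ to one member gives the first sentence.
The left side of the inequality equals $\sum_{k\in K}p_k\partial_kL$, in which
$p^x$ has coefficient $\binom nx\sum_{k\in K}x_k$ for $x\in C$. The last
statement holds because contractions commute.

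\step{C4} \emph{If $r_j\leq r_i$, then $r_j(C/i)$ equals $r_j-1$ for $j\in K$ and
$r_j$ for $j\notin K$. If $r_i\geq2$, all capacities of $C/i$ are positive.}

For $j\in K$ we have $r_j(C/i)=r_j(C/j)=r_j-1$. Now let $j\neq i$ be any category
with $r_j(C/i)<r_j$. This says that every $y\in C$ with $y_j=r_j$ has $y_i=0$.
By (C1) for category $j$, we get $x-e_i+e_j\in C$ whenever $x\in C$ and
$x_i\geq1$. In other words, $C/i\subseteq C/j$. Repeating the move shows that
$x_i+x_j\leq r_j$ on $C$.

If $r_j\leq r_i$, it follows that $x_i=r_i$ forces $x_j=0$. The same argument
with $i$ and $j$ interchanged gives $C/j\subseteq C/i$, so $j\in K$. Finally, if
$r_i\geq2$, then whatever the value of $r_j$, one move applied to a point with
$x_i\geq2$ shows that $r_j(C/i)\geq1$. This proves Lemma~\ref{lem:exchange}.

\begin{lemma}\label{lem:reduce}
Let $C$ be M-convex with positive capacities. Let $i\in J$ have the largest
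capacity in $J$, and suppose $r_i\geq2$. If $(C/i,J)$ and
$(C,J\setminus\{i\})$ are good, then $(C,J)$ is good.
\end{lemma}

\begin{proof}
Fix $p$ with support $J$ and $L(p)>0$, and fix $v\in\mathbb R^m$.

If $J=\{i\}$, then $ne_i\in C$ and $r_i=n$. Applying (C1) to $ne_i$ and each
category $k$ shows that $(n-1)e_i+e_k\in C$. Thus every entry of $\nabla\log L$
equals $n/p_i$. The Cauchy--Schwarz inequality and \eqref{eq:euler} give
$v\T Av\geq(v\T Ap)^2/n=n\sigma(v)^2/p_i^2$, which is \eqref{eq:info}.

Now let $|J|\geq2$. For $0\leq s\leq p_i$, let $p(s)$ be $p$ with its $i$th
coordinate replaced by $s$. A dot denotes differentiation in $s$. Put $c=r_i$,
and at the point $p(s)$ define
\[
\ell=\sigma(p(s)),\qquad h=\sum_j\frac{p_j(s)}{r_j},\qquad
\beta=\frac1{\ell h},\qquad t=\frac{L}{\partial_iL}.
\]
For $s>0$ we have $L>0$. By (C2) and the choice of $i$,
\begin{equation}\label{eq:t}
0<t\leq\ell/c\leq h .
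\end{equation}
Let $A^*$ and $\beta^*$ be the counterparts of $A$ and $\beta$ for $C/i$. We have
three further consequences for $0<s\leq p_i$.

\step{C5} $\dot A=(A^*-A)/t-t\,Ae_ie_i\T A$.

The function $1/t=\partial_i\log L$ has gradient $-Ae_i$ and Hessian $-\dot A$.
Taking Hessians in $\log\partial_iL=\log L+\log(1/t)$ gives
$A^*=A+t\dot A+t^2Ae_ie_i\T A$.

\step{C6} $(\beta^*-\beta)/t-\dot\beta-t\beta^2\geq0$.

Every category in $J$ has capacity at most $c$. So (C3) and (C4) give
$1/\beta^*=\ell(h+\delta)$, where
\[
\delta=\frac{\sum_{k\in K}p_k(s)}{c(c-1)}\leq\frac t{c-1}.
\]
Put $D=(c-1)h+t$, and note that $D\geq h$. After multiplication by $(\ell h)^2$,
the left side of (C6) becomes
\[
h+\frac\ell c-t-\frac{\ell h\delta}{t(h+\delta)}
\ \geq\ h+\frac\ell c-t-\frac{\ell h}{D}.
\]
This is non-negative, since \eqref{eq:t} gives
\[
(h+\ell/c-t)D\geq hD+(\ell/c-t)h=h\{(c-1)h+\ell/c\}\geq\ell h .
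\]

\step{C7} \emph{Let $w(s)$ solve the linear differential equation}
\[
\dot w=\tfrac12\,t\,\{b+\beta\sigma(w)\}\,e_i,\qquad b=e_i\T Aw,\qquad w(p_i)=v.
\]
\emph{Then $Y(s)=L\cdot\{w\T Aw-\beta\sigma(w)^2\}$ is non-decreasing.}

Write $\sigma$ for $\sigma(w)$. From $\dot L=L/t$ and (C5),
\begin{align*}
\dot Y/L
&=\frac{w\T A^*w-\beta\sigma^2}{t}-tb^2+tb(b+\beta\sigma)
   -\dot\beta\sigma^2-t\beta\sigma(b+\beta\sigma)\\
&=\frac{w\T A^*w-\beta\sigma^2}{t}-\dot\beta\sigma^2-t\beta^2\sigma^2 .
\end{align*}
Since $(C/i,J)$ is good, $w\T A^*w\geq\beta^*\sigma^2$. Hence $\dot Y\geq0$ by
(C6).

\medskip
We must show that $Y(p_i)\geq0$. Suppose first that $L(p(0))>0$. Then
$\partial_iL(p(0))>0$ by (C2), so the differential equation has continuous
coefficients on $[0,p_i]$, and $w$ extends to $s=0$. Because
$(C,J\setminus\{i\})$ is good, $Y(p_i)\geq Y(0)\geq0$.

Suppose instead that $L(p(0))=0$, and assume $Y(p_i)<0$. By (C7),
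$w\T Aw<\beta\sigma^2$ on all of $(0,p_i]$. The matrix $A$ is positive
semidefinite, and $A_{ii}=t^{-2}-\partial_i^2L/L\leq t^{-2}$. The
Cauchy--Schwarz inequality therefore gives $t|b|\leq\sqrt\beta\,|\sigma|$, whence
\[
|\dot\sigma|\leq\tfrac12(\sqrt\beta+t\beta)\,|\sigma| .
\]
Here $t$ is bounded by \eqref{eq:t}, and $\beta$ is bounded because $|J|\geq2$.
By Gronwall's inequality, $\sigma$ stays bounded as $s\downarrow0$. But then
$Y(p_i)\geq Y(s)\geq-L\beta\sigma^2\to0$, a contradiction.
\end{proof}

Start from $(C,J)$, with $C$ as in the theorem and $J$ arbitrary. Whenever the
set in a pair contains a category of capacity at least $2$, replace that pair by
the two pairs of Lemma~\ref{lem:reduce}. Capacities stay positive by (C4). Each
step lowers either the order of the event or the size of the set, so the process
ends. Call the final pairs \emph{terminal}.

\begin{lemma}\label{lem:terminal}
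In each of the cases \textup{(a)--(c)} of the theorem, every terminal pair
$(C',J')$ is good.
\end{lemma}

\begin{proof}
Let $C'$ have order $n'$ and likelihood $L$. Let $p^0$ have support $J'$ and
satisfy $L(p^0)>0$. Every category in $J'$ has capacity $1$ in $C'$, so
\eqref{eq:info} at $p^0$ reads
\begin{equation}\label{eq:base}
v\T Av\geq\sigma(v)^2/\sigma(p^0)^2 .
\end{equation}
Equivalently, the Hessian of $\log\{L(p)/\sigma(p)\}$ at $p^0$ is negative
semidefinite.

\step{a} Suppose $d<2n/3$. We first show that $n'\leq2$. Some point of $C'$ is
supported in $J'$. If $n'\geq3$, this point has three coordinates equal to $1$,
and by (C3) no two of these three categories are twins. Consider any earlier pair
on the way from $(C,J)$ to $(C',J')$. The three categories belonged to its set,
and no two of them were twins in its event, because twins remain twins. By (C4),
each contraction thus lowered the sum of their three capacities by at most one.
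That sum started at $3(n-d)$ or more and ended at $3$. There were $n-n'$
contractions, so
\[
n-3\geq n-n'\geq3(n-d)-3 .
\]
This contradicts $d<2n/3$.

If $n'=1$, then $L=\sigma(p)$ and \eqref{eq:base} is an equality. If $n'=2$, then
(C3) and (C4) show that $e_i+e_j\notin C'$ exactly when $i$ and $j$ are twins of
capacity $1$, possibly equal. Summing over the twin classes $K$ of capacity $1$,
\[
\frac{L(p)}{\sigma(p)}=\sigma(p)-\sum_K\frac{(\sum_{k\in K}p_k)^2}{\sigma(p)} .
\]
This function is concave for $\sigma(p)>0$, so \eqref{eq:base} holds.

\step{b} Suppose $C$ is a rectangle. Contraction at $i$ replaces $l_i$ by
$\max(l_i-1,0)$ and $u_i$ by $u_i-1$. So $C'$ is a rectangle, and we may take its
upper bounds to be its capacities. Let $Z$ be the set of categories with positive
lower bounds. They lie in $J'$, so their frequencies are fixed at $1$. Let $U$ be
the set of the other categories of capacity $1$, and let $V$ be the set of
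categories of capacity at least $2$. Put $k=n'-|Z|$.

If $k=0$, then $U$ and $V$ are empty and $L$ is a multiple of $E_m(p)$. The
Marcus--Lopes inequality then gives \eqref{eq:base}. For $k\geq1$, put
\[
z=\sum_{j\in V}p_j,\qquad q=\sum_{j\in U\cup V}p_j,\qquad
G=\sum_{a=0}^kE_{k-a}(p_U)\frac{z^a}{a!},
\]
where $p_U=(p_j)_{j\in U}$. The polynomials $L/n'!$ and $G\prod_{j\in Z}p_j$
differ only in terms of degree at least $3$ in the variables indexed by $V$.
Those variables vanish at $p^0$. Hence the two polynomials have the same value,
gradient and Hessian there. Now
\[
\frac{G\prod_{j\in Z}p_j}{\sigma(p)}
=\frac Gq\cdot\frac{q\prod_{j\in Z}p_j}{q+\sum_{j\in Z}p_j}.
\]
The first factor is the limit, as $N\to\infty$, of $E_k/E_1$ evaluated at $p_U$
together with $N$ copies of $z/N$. The second is $E_{|Z|+1}/E_1$ evaluated at $q$
and $(p_j)_{j\in Z}$. By the Marcus--Lopes inequality, both factors are
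log-concave on the positive orthant. Continuity of the Hessian at $p^0$ gives
\eqref{eq:base}.

\step{c} Suppose $C$ is a partial sum rectangle. Contraction at $i$ lowers both
bounds on $S_k$ by one for $k\geq i$. After tightening the bounds, we thus have
$C'=W(l,u)$ for some non-decreasing $l$ and $u$. Put
$I_j=\{l_{j-1}+1,\ldots,u_j\}$, a set whose size is the capacity of $j$. Sort the
observations by category. The constraints say precisely that, for every $a$, the
observation in position $a$ lies in a category $j$ with $a\in I_j$.

Since some point of $C'$ is supported in $J'$, every singleton $\{a\}$ with
$1\leq a\leq n'$ equals $I_j$ for some $j\in J'$. Both endpoints of $I_j$ are
non-decreasing in $j$, so no $I_j$ can contain both $a-1$ and $a+1$. Hence every
$I_j$ has the form $\{a\}$ or $\{a,a+1\}$. Define the linear forms
\[
y_a(p)=\sum_{j:\,I_j=\{a\}}p_j,\qquad z_a(p)=\sum_{j:\,I_j=\{a,a+1\}}p_j,\qquad
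f_a=z_{a-1}+y_a+z_a,
\]
with $z_0=z_{n'}=0$. Position $a$ must be filled from one of the three groups of
categories appearing in $f_a$. Therefore $L/n'!$ is obtained by expanding
$\prod_af_a$ in the $y$'s and $z$'s and replacing each $z_a^2$ by $z_a^2/2$. At
$p^0$ all $z_a$ vanish and all $y_a$ are positive. So near $p^0$,
\[
\log\frac{L}{n'!}=\sum_{a=1}^{n'}\log f_a
-\sum_{a=1}^{n'-1}\frac{z_a^2}{2f_af_{a+1}}+O(\|z\|^3).
\]
Writing $y_a$ for $y_a(p^0)$, we obtain
\[
v\T Av=\sum_{a=1}^{n'}\frac{f_a(v)^2}{y_a^2}
+\sum_{a=1}^{n'-1}\frac{z_a(v)^2}{y_ay_{a+1}} .
\]
Since $\sigma(v)=\sum_af_a(v)-\sum_az_a(v)$, the Cauchy--Schwarz inequality gives
\[
\sigma(v)^2\leq\Bigl(\sum_ay_a^2+\sum_ay_ay_{a+1}\Bigr)v\T Av
\leq\sigma(p^0)^2\,v\T Av,
\]
which is \eqref{eq:base}.
\end{proof}

By Lemmas~\ref{lem:reduce} and \ref{lem:terminal}, $(C,J)$ is good for every $J$.
This proves \eqref{eq:info}.

Finally, let $p$ be an interior point of $\Delta_m$ and let $\sigma(v)=0$. The
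denominator in \eqref{eq:info} is at most $1/(n-d)$. Applying \eqref{eq:info} to
$v+\lambda p$ and using \eqref{eq:euler}, we find that
\[
v\T Av+2\lambda\,v\T\nabla\log L+n\lambda^2\geq(n-d)\lambda^2
\qquad\text{for all real }\lambda .
\]
Hence $(v\T\nabla\log L)^2\leq d\,v\T Av$. The second derivative of $L^{1/d}$ in
the direction $v$ is
\[
d^{-2}L^{1/d}\{(v\T\nabla\log L)^2-d\,v\T Av\}\leq0 .
\]
Concavity extends to the boundary of $\Delta_m$ by continuity, and
Theorem~\ref{thm:exact} is proved.
\end{proof}

\begin{remark}
For $n\geq2$ and $1\leq d\leq n$, the two theorems determine the largest exponent
valid for all M-convex events of order $n$ and deficiency $d$, on any number of
categories. It is $1/d$ for $d<2n/3$, and it drops to $1/n$ for $d\geq2n/3$. In
particular, $L^{2/(3d)}$ is concave for every M-convex event with $d\geq1$, and
the constant $2/3$ cannot be increased. For $2n/3\leq d<n$, rectangles and
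partial sum rectangles have a concavity property which M-convexity, and hence
complete log-concavity, does not imply.
\end{remark}

\begin{remark}
The event $Q$ has a geometric origin. For $k_1=k_2=k_3=1$, the volume formula of
\citet{Post} identifies $L(p\mid Q)/6$ with the volume of
$\sum_Tp_T\operatorname{conv}(\{0\}\cup\{e_a:a\in T\})$. The point $p$ in the
proof gives a cube, and moving in the direction $-v$ cuts off one corner. This
changes the volume only to third order. The same device gives the classical
equality cases of Minkowski's quadratic inequality \citep[see][]{Schneider}.
\end{remark}

\begin{remark}
Consider $n\geq k\geq2$ independent draws from a common distribution on the
elements of a loopless matroid of rank at least $k$. The event that the sample
has rank at least $k$ is M-convex \citep[Section 5]{Kov}, and all its capacities
equal $n-k+1$. Thus for $n>3(k-1)/2$, Theorem~\ref{thm:exact}(a) replaces the
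exponent $1/n$ obtained there by the best possible exponent $1/(k-1)$.
\end{remark}

\begin{remark}
A non-empty intersection of a rectangle with a partial sum rectangle is M-convex,
because an exchange keeps each coordinate between its values at the two given
points. Theorem~\ref{thm:exact}(a) therefore covers simultaneous censoring of
both kinds when $1\leq d<2n/3$. We have not determined the best exponent of such
intersections when $2n/3\leq d<n$.
\end{remark}

\end{document}
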